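\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bw}{\bar w}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Asymptotically Optimal Defects in Matrix $\Phi$-Sobolev and Log-Sobolev Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng and Hsieh proved defective $\Phi$-Sobolev and log-Sobolev inequalities for functions with values in the positive semi-definite $d\times d$ matrices, and asked whether their log-Sobolev constants $(C,D)=(1,\log d)$ are optimal. We improve both inequalities strictly for every $d\ge2$, on the Boolean hypercube and in Gaussian space, and show that the new constants are asymptotically optimal. (i) For $\Phi(u)=u^{2/p}$ with fixed $p\in(1,2)$, and with the energy constant unchanged, we lower the defect from $1-d^{1-2/p}$ to $1-(5-2p-o(1))d^{1-2/p}$ as $d\to\infty$. The number $5-2p$ cannot be increased. (ii) The least log-Sobolev defect is $\log(1+de^{-4C})+o(1)$ as $d\to\infty$, uniformly in $C\ge1$. For $C=1$ it is $\log d-4+o(1)$, and it is below $0.1$ when $d=2$. Both results come from a dimension-free remainder term in Gross' inequality. As an application, we determine up to $o(1)$ the largest Holevo quantity of a uniform ensemble on the hypercube under a bound on its total influence.
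\end{abstract}

\maketitle

\section{Introduction}

The \emph{logarithmic Sobolev inequality} of Gross \cite{Gro75} controls the entropy of a real function on the Boolean hypercube, or in Gaussian space, by its Dirichlet energy. It is equivalent to hypercontractivity, and Beckner's inequalities \cite{Bec89} connect it to the Poincar\'e inequality. These bounds owe much of their usefulness to the fact that their constants do not depend on the number of variables.

Chen and Tropp \cite{CT14} introduced $\Phi$-entropies of random matrices. The Holevo quantity of a quantum ensemble is one of them. Using the matrix hypercontractive inequality of Ben-Aroya, Regev and de Wolf \cite{BRW08}, Cheng and Hsieh \cite[Theorem 6 and Corollary 8]{CH19} showed that every function $f$ from the hypercube to the positive semi-definite $d\times d$ matrices satisfies
\begin{align}
H_\Phi(f^p)&\le(2-p)\,d^{1-2/p}\,\En(f)+\big(1-d^{1-2/p}\big)\|f\|^2,\label{eq:CH1}\\
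\Ent(f^2)&\le2\,\En(f)+\log d\cdot\|f\|^2.\label{eq:CH2}
\end{align}
Here $p\in(1,2)$, $\Phi(u)=u^{2/p}$ and $\|f\|^2=\E\Tr f^2$. The coefficient of $\|f\|^2$ is called the \emph{defect}, and it vanishes when $d=1$. They left open whether the constants in Eq.~\eqref{eq:CH2} are optimal \cite[Remark 3.2]{CH19}.

We show that neither defect is optimal for any $d\ge2$, and we identify the optimal ones for large $d$. The guiding example is $f(x)=xx^{\mathsf T}$ on $\{\pm1\}^d$. Its values have rank one, its mean is the identity, and its energy is about $2\|f\|^2$. Our results show that this much energy is asymptotically necessary to spread nearly rank-one values over all directions, and that it must be paid in addition to the energy required by the scalar inequality.

\subsection{Our Results}
All functions below are positive semi-definite, $d\ge2$, and no constant depends on the number of variables.

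\begin{enumerate}
\item We prove the following inequalities on the hypercube. Corollary~\ref{coro:Gauss} transfers them to Gaussian space.
\begin{itemize}
\item For $p\in(1,2)$ and $c\ge2-p$, Theorem~\ref{theo:main} gives an explicit $\beta=\beta(p,c,d)>1$ with
\[
H_\Phi(f^p)\le c\,d^{1-2/p}\,\En(f)+\big(1-\beta\,d^{1-2/p}\big)\|f\|^2.
\]
For fixed $p$ and $c$ we have $\beta\to1+2c$ as $d\to\infty$, and no value above $1+2c$ is admissible. Eq.~\eqref{eq:CH1} corresponds to $c=2-p$ and $\beta=1$. We also observe that the least energy constant for which no defect is needed is exactly $1/p$ (Proposition~\ref{prop:tight}).
\item Let $D_d(C)$ be the least defect in $\Ent(f^2)\le2C\En(f)+D\|f\|^2$. Theorem~\ref{theo:LSI} shows that
\[
\lim_{d\to\infty}\ \sup_{C\ge1}\big|D_d(C)-\log(1+de^{-4C})\big|=0.
\]
It also shows that $D_d(1)<\log d$ for every $d\ge2$, which answers the question of Cheng and Hsieh in the negative, and that $0<D_d(1)-(\log d-4)\le8\sqrt{(\log d)/d}$.
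\end{itemize}
\item Consider uniform ensembles of $d$-dimensional states $\rho_x$ on the hypercube with $\En(\sqrt\rho)\le2t$, where $0<t\le1$. Their largest Holevo quantity is $h(t)+t\log d+o(1)$ as $d\to\infty$, where $h$ is the binary entropy (Proposition~\ref{prop:Holevo}).
\end{enumerate}

\subsection{Prior work}
\begin{enumerate}
\item The closest results are Eqs.~\eqref{eq:CH1} and \eqref{eq:CH2}, and we are not aware of any later improvement of their defects. Bardet and Rouz\'e \cite{BR22} showed that a log-Sobolev defect is unavoidable for non-primitive quantum Markov semigroups. Gao and Wang \cite{GW26} give a recent account of this obstruction.
\item \emph{Modified} inequalities avoid the defect by replacing $\En(f)$ with an entropy production \cite{CHT17,GJL20,Li20,GW26}. In the logarithmic case the entropy production is not bounded by any multiple of $\En(f)$. In the power case it is, and the upper bound in Proposition~\ref{prop:tight} follows quickly from convexity results in \cite{CT14,Li20}.
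\item We borrow several tools. Virosztek \cite{Vir21} and Sra \cite{Sra19} wrote quantum Jensen divergences as mixtures of log-determinant divergences in order to study their metric properties. The reduction of trace expressions to eigenvector overlaps is that of Nussbaum and Szko{\l}a \cite{NS09}. The proof of Theorem~\ref{theo:hyper} is Gross' differentiation argument in Pisier's vector-valued Schatten norms, as developed by Beigi and King \cite{BK16} and in \cite{BR22}. The new ingredients are the two-state inequalities in Proposition~\ref{prop:two} and Lemma~\ref{lemm:clip}, and the resulting remainder term in Theorem~\ref{theo:key}.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and lists the standard facts we need. Section~\ref{sec:main} contains the functional inequalities, and Section~\ref{sec:Holevo} applies them to quantum ensembles. Section~\ref{sec:concl} describes what remains open. The auxiliary lemmas are proved in Appendix~\ref{app}.

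\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\M_d^+$ for the positive semi-definite complex $d\times d$ matrices and $\|\cdot\|_q$ for the Schatten norms. A \emph{state} is an element of $\M_d^+$ of trace one. For $w\in[0,1]$ we put $\bw=1-w$ and $h(w)=-w\log w-\bw\log\bw$. Logarithms are natural. The $\Phi$-entropy of a random matrix $Z\in\M_d^+$ is
\[
H_\Phi(Z)=\Tr\big[\E\Phi(Z)-\Phi(\E Z)\big],
\]
and $\Ent$ denotes the case $\Phi(u)=u\log u$.

Let $X$ be uniform on $\{\pm1\}^n$, and let $X^{(i)}$ be $X$ with its $i$-th sign reversed. For Hermitian-valued $f=\sum_S\widehat f(S)\prod_{i\in S}x_i$ and $g$, set
\[
\En(f,g)=\frac14\sum_{i=1}^n\E\Tr\big[(f(X)-f(X^{(i)}))(g(X)-g(X^{(i)}))\big]=\sum_S|S|\Tr\widehat f(S)\widehat g(S).
\]
The \emph{energy}, or \emph{total influence}, is $\En(f)=\En(f,f)$. The operator $\mathsf N$ multiplies $\widehat f(S)$ by $|S|$, and $P_t=e^{-t\mathsf N}$ is the noise semigroup. The normalised trace used in \cite{CH19} divides $H_\Phi$, $\En$ and $\|f\|^2$ by the same factor $d$, so it leads to the same constants.

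\subsection{Standard Matrix Functions}
The map $A\mapsto\Tr\phi(A)$ is convex when $\phi$ is convex, and monotone when $\phi$ is non-decreasing. If $P$ and $Q$ have orthonormal eigenbases $(u_i)$, $(v_j)$ with eigenvalues $(x_i)$, $(y_j)$, then
\begin{equation}\label{eq:NS}
\Tr\phi(P)\psi(Q)=\sum_{i,j}c_{ij}\,\phi(x_i)\psi(y_j),\qquad c_{ij}=|\langle u_i,v_j\rangle|^2,
\end{equation}
and $(c_{ij})$ is doubly stochastic. We also use three classical theorems.
\begin{itemize}
\item Lieb's concavity theorem \cite{Lie73}: $(P,Q)\mapsto\Tr P^\alpha Q^{\ba}$ is jointly concave on $\M_d^+\times\M_d^+$ for $\alpha\in(0,1)$.
\item The Lieb--Thirring inequality \cite{LT76}: $\Tr(BAB)^p\le\Tr B^{2p}A^p$ for $A,B\in\M_d^+$ and $p\ge1$.
\item L\"owner's theorem \cite[Chapter V]{Bha97}: a bounded continuous operator monotone function on $[0,\infty)$ that vanishes at $0$ equals $\int\frac{x}{x+s}\,\nu(\mathrm ds)$ for a finite positive measure $\nu$ on $(0,\infty)$. The mass of $\nu$ is the supremum of the function.
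\end{itemize}

\section{Matrix Functional Inequalities}\label{sec:main}

We first strengthen Gross' inequality for the scalar function $\Tr f^2$ by a term that detects the rotation of $f$. The $\Phi$-Sobolev and log-Sobolev inequalities are then derived from it, and the Gaussian case comes last.

\subsection{A Remainder Term in Gross' Inequality}
For states $\rho,\tau$, a weight $w\in[0,1]$, a continuous $\phi:[0,1]\to\mathbb R$ and $\alpha\in(0,1)$, put
\[
J_\phi=w\Tr\phi(\rho)+\bw\Tr\phi(\tau)-\Tr\phi(w\rho+\bw\tau),\qquad U_\alpha=1-\Tr\rho^\alpha\tau^{\ba}\ge0.
\]
We call $\phi$ \emph{$\alpha$-admissible} if, for all $d,\rho,\tau$ and $w$,
\begin{equation}\label{eq:adm}
J_\phi\le\tfrac12\sqrt{w\bw\,U_\alpha U_{\ba}}.
\end{equation}
For $\alpha=\frac12$ the right-hand side equals $\frac14\sqrt{w\bw}\,\|\sqrt\rho-\sqrt\tau\|_2^2$. A \emph{profile} is a function
\[
\phi(x)=\int\big[x-s\log(1+x/s)\big]\,\nu(\mathrm ds),
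\]
where $\nu$ is a probability measure on $(0,\infty)$. Its derivative is $\int\frac x{x+s}\,\nu(\mathrm ds)$. By L\"owner's theorem, for $s>0$ and $\epsilon\in(0,1]$ there is a profile $\phi_{\epsilon,s}$ with
\[
\phi_{\epsilon,s}'(x)=1-(1+x/s)^{-\epsilon}.
\]

\begin{prop}[Two-State Inequality]\label{prop:two}
Every profile $\phi$ is $\frac12$-admissible and satisfies
\begin{equation}\label{eq:sym}
J_\phi\le\tfrac14\sqrt{w\bw}\,\Tr\big[(\rho-\tau)(\phi'(\rho)-\phi'(\tau))\big].
\end{equation}
The profile $\phi_{\epsilon,s}$ is $\alpha$-admissible whenever $\epsilon\le\alpha\ba$.
\end{prop}

\begin{proof}
Let $E(\ell)=e^\ell-1-\ell$. The Bregman divergence of $\phi$ is
\[
G(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)=\int s\,E\Big(\log\frac{s+x}{s+y}\Big)\nu(\mathrm ds).
\]
For $s>0$, let $e^{\ell_k}$, $k=1,\dots,d$, be the eigenvalues of $(s+\tau)^{-1/2}(s+\rho)(s+\tau)^{-1/2}$. Since $\Tr\log=\log\det$,
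\[
J_\phi=\int s\sum_k\big[\log(we^{\ell_k}+\bw)-w\ell_k\big]\,\nu(\mathrm ds).
\]
Lemma~\ref{lemm:scalar} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:geo}
J_\phi\le\tfrac12\sqrt{w\bw\,G_+G_-},\qquad G_\pm=\int s\sum_kE(\pm\ell_k)\,\nu(\mathrm ds).
\end{equation}
Now $\sum_ke^{\ell_k}=\Tr(s+\rho)(s+\tau)^{-1}$ and $\sum_k\ell_k=\Tr\log(s+\rho)-\Tr\log(s+\tau)$, and the same holds for $-\ell_k$ with $\rho$ and $\tau$ exchanged. Eq.~\eqref{eq:NS} for the pair $\rho,\tau$ therefore yields
\[
G_+=\sum_{i,j}c_{ij}G(x_i,y_j),\qquad G_-=\sum_{i,j}c_{ij}G(y_j,x_i).
\]
Hence $G_++G_-$ is the trace in Eq.~\eqref{eq:sym}, and that inequality follows from Eq.~\eqref{eq:geo}. Since $(s+x)(y+s)\ge s(\sqrt x+\sqrt y)^2$, we also have
\[
(x-y)(\phi'(x)-\phi'(y))=\int\frac{s(x-y)^2}{(s+x)(s+y)}\,\nu(\mathrm ds)\le(\sqrt x-\sqrt y)^2.
\]
Thus $G_++G_-\le\|\sqrt\rho-\sqrt\tau\|_2^2$, and $\phi$ is $\frac12$-admissible.

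For $\phi_{\epsilon,s}$, summing Lemma~\ref{lemm:power} against $c_{ij}$ gives $\alpha G_++\ba G_-\le U_\alpha$ and $\ba G_++\alpha G_-\le U_{\ba}$. The weighted AM--GM inequality then shows that
$G_+G_-=(G_+^\alpha G_-^{\ba})(G_+^{\ba}G_-^\alpha)\le U_\alpha U_{\ba}$.
\end{proof}

The gain in our inequalities is measured by
\[
\kappa_d(\phi)=\phi(1)+(d-1)\phi(0)-d\,\phi(1/d).
\]
For convex $\phi$, this is the maximum minus the minimum of $\Tr\phi$ over states. Note that $\kappa_d(x\log x)=\log d$.

\begin{theo}[Log-Sobolev Inequality with a Remainder]\label{theo:key}
Let $\phi$ be $\alpha$-admissible. Let $\Sigma:\{\pm1\}^n\to\M_d^+$ satisfy $\E\Tr\Sigma=1$. Write $\Sigma=m\rho$ with $m=\Tr\Sigma$ and $\rho$ state-valued, and put $\chi_\phi=\E[m\Tr\phi(\rho)]-\Tr\phi(\E\Sigma)$. Then
\begin{equation}\label{eq:key}
\alpha\ba\,\Ent(m)+\chi_\phi\le\tfrac12\En(\Sigma^\alpha,\Sigma^{\ba}).
\end{equation}
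If moreover $0<\epsilon\le\alpha\ba$ and $\epsilon x\log x-\phi(x)$ is convex on $[0,1]$, then
\begin{equation}\label{eq:key2}
\epsilon\Ent(\Sigma)\le\tfrac12\En(\Sigma^\alpha,\Sigma^{\ba})+\epsilon\log d-\kappa_d(\phi).
\end{equation}
The condition $\epsilon\le\alpha\ba$ is not needed when $m$ is constant.
\end{theo}

\begin{proof}
On $\M_d^+$ define $F(m\rho)=\alpha\ba\,m\log m+m\Tr\phi(\rho)$ and
\[
\mathcal K(P,Q)=\tfrac18\Tr\big[(P^\alpha-Q^\alpha)(P^{\ba}-Q^{\ba})\big].
\]
The function $\mathcal K$ is jointly convex by Lieb's theorem. By Lemma~\ref{lemm:tensor}, Eq.~\eqref{eq:key} follows once we show that
\begin{equation}\label{eq:twopoint}
\tfrac12F(P)+\tfrac12F(Q)-F\big(\tfrac{P+Q}2\big)\le\mathcal K(P,Q).
\end{equation}
Both sides are homogeneous of degree one, so we may take $P=2w\rho$ and $Q=2\bw\tau$ with states $\rho,\tau$. The left-hand side is then $\alpha\ba(\log2-h(w))+J_\phi$, while
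\[
\mathcal K(P,Q)=\tfrac14(w^\alpha-\bw^\alpha)(w^{\ba}-\bw^{\ba})+\tfrac14\big(w^\alpha\bw^{\ba}U_\alpha+w^{\ba}\bw^\alpha U_{\ba}\big).
\]
The second term is at least $\frac12\sqrt{w\bw U_\alpha U_{\ba}}\ge J_\phi$. The first is at least $\alpha\ba(\sqrt w-\sqrt{\bw})^2$, by the Cauchy--Schwarz inequality for $\int_{\bw}^wu^{(\alpha-1)/2}u^{-\alpha/2}\dd u$. Gross' two-point inequality \cite{Gro75} states that $\log2-h(w)\le(\sqrt w-\sqrt{\bw})^2$. This proves Eq.~\eqref{eq:twopoint}.

For the second claim, let $\psi=\epsilon x\log x-\phi$. Then $\epsilon\Ent(\Sigma)=\epsilon\Ent(m)+\chi_\phi+\chi_\psi$. Convexity gives $\chi_\psi\le\kappa_d(\psi)=\epsilon\log d-\kappa_d(\phi)$. Eq.~\eqref{eq:key} bounds the other two terms, because $\Ent(m)$ is non-negative and vanishes for constant $m$.
\end{proof}

\subsection{Matrix $\Phi$-Sobolev Inequalities}
The proof of Eq.~\eqref{eq:CH1} uses a consequence of \cite{BRW08}, namely Eq.~\eqref{eq:hyper} below with $\theta=p-1$ and $\kappa=0$. We show that almost two further powers of $\theta$ can be gained when $d$ is large.

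\begin{theo}[Hypercontractivity with a Gain]\label{theo:hyper}
Let $d\ge2$, $p\in(1,2)$ and $0<\theta\le p-1$. Define $C\ge1$ by $\theta=(p-1)^C$, and put
\[
\epsilon=\frac{p-1}{Cp^2},\qquad s=d^{-1/(1+\epsilon)},\qquad\kappa=\kappa_d(\phi_{\epsilon,s}).
\]
Then $0<\kappa<1$ and $\kappa\ge1-2d^{-\epsilon/(1+\epsilon)}$, and every $f:\{\pm1\}^n\to\M_d^+$ satisfies
\begin{equation}\label{eq:hyper}
\sum_S\theta^{|S|}\|\widehat f(S)\|_2^2\le\theta^{2\kappa}\,d^{2/p-1}\,\Tr\big[(\E f^p)^{2/p}\big].
\end{equation}
\end{theo}

\begin{proof}
Write $\phi=\phi_{\epsilon,s}$. We have $\kappa=\int_0^1(\phi'(x)-\phi'(x/d))\dd x\in(0,1)$. The bounds $\phi'(x)\ge1-(s/x)^\epsilon$ and $\phi'(x/d)\le\epsilon x/(sd)$ give
\[
\kappa\ge1-\frac{s^\epsilon}{1-\epsilon}-\frac\epsilon{2sd}\ge1-2d^{-\epsilon/(1+\epsilon)},
\]
where we used $\epsilon\le\frac14$.

By continuity we may assume that $f$ is positive definite. Let $q(t)=1+(p-1)e^{2t/C}$ and $e^{-2T}=\theta$, so that $q(0)=p$ and $q(T)=2$. For $t\in[0,T]$ define $r(t)\in[1,\infty]$ by $2/r(t)=1/q(t)-1/2$, and set
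\[
M(t)=\max_{\|a\|_{r(t)}\le1}\big(\E\Tr(a\,P_tf\,a^*)^{q(t)}\big)^{1/q(t)},
\]
where $a$ ranges over constant $d\times d$ matrices. The function $M$ is positive, and it is continuous by compactness.

Fix $t\in(0,T]$ and a maximiser $a$. Write $q=q(t)$, $g=a\,P_tf\,a^*$, $Z=\E\Tr g^q$ and $\omega=\E g^q/Z$. Put
\[
\epsilon_t=\frac{q'(t)}{2q^2}=\frac{q-1}{Cq^2}.
\]
For small $\delta\ge0$ let $\eta(\delta)=1/r(t-\delta)-1/r(t)$, so that $\eta'(0)=\epsilon_t$. H\"older's inequality gives $\|\omega^{\eta(\delta)}a\|_{r(t-\delta)}\le1$. Hence
\[
\log M(t-\delta)\ge\frac{\log\E\Tr g_\delta^{\,q(t-\delta)}}{q(t-\delta)},\qquad g_\delta=\omega^{\eta(\delta)}a\,P_{t-\delta}f\,a^*\omega^{\eta(\delta)},
\]
with equality at $\delta=0$. The matrices $\omega$ and $g_\delta$ are supported on the range of $a$ and are positive definite there, so we may differentiate on that subspace. At $\delta=0$ we have $\partial_\delta g_\delta=\epsilon_t((\log\omega)g+g\log\omega)+\mathsf Ng$. The derivative of the lower bound is therefore
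\[
\frac{2\epsilon_t}Z\Big(Z\log Z-\E\Tr g^q\log g^q+\E\Tr g^q\log\omega\Big)+\frac{\En(g,g^{q-1})}Z
=\frac{\En(g,g^{q-1})-2\epsilon_t\Ent(g^q)}Z.
\]
Take $\alpha=1/q$. Since $(q-1)/q^2$ increases on $[1,2]$, we have $x\phi''(x)\le\epsilon\le\epsilon_t\le\alpha\ba$. By Proposition~\ref{prop:two}, Eq.~\eqref{eq:key2} applies to $\Sigma=g^q/Z$ with parameter $\epsilon_t$. It shows that the derivative is at least $2\kappa-2\epsilon_t\log d$.

The continuous function $\log M(t)+(\log d)/q(t)+2\kappa t$ thus has a non-positive upper left Dini derivative on $(0,T]$, and so it is non-increasing. This gives
\[
M(T)^2\le\theta^{2\kappa}d^{2/p-1}M(0)^2.
\]
The choice $a=I$ shows that $M(T)^2$ is at least the left-hand side of Eq.~\eqref{eq:hyper}. Finally, $2p/r(0)+p/2=1$. For $\|a\|_{r(0)}\le1$, the Lieb--Thirring and H\"older inequalities then give
\[
\E\Tr(afa^*)^p\le\Tr\big[(a^*a)^p\,\E f^p\big]\le\|\E f^p\|_{2/p}.
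\]
Hence $M(0)^2\le\Tr[(\E f^p)^{2/p}]$.
\end{proof}

\begin{theo}[Matrix $\Phi$-Sobolev Inequality with Asymptotically Optimal Defect]\label{theo:main}
Let $d\ge2$, $p\in(1,2)$, $\Phi(u)=u^{2/p}$ and $c\ge2-p$. Put $\theta=\min\{p-1,\frac1{1+c}\}$, take $\kappa$ from Theorem~\ref{theo:hyper}, and set
\[
\beta=\min_{k=0,1,2,\dots}\big(\theta^{k-2\kappa}+ck\big).
\]
Then, for all $n$ and all $f:\{\pm1\}^n\to\M_d^+$,
\begin{equation}\label{eq:main}
H_\Phi(f^p)\le c\,d^{1-2/p}\,\En(f)+\big(1-\beta\,d^{1-2/p}\big)\|f\|^2.
\end{equation}
We have $\beta>1$ and $\beta\ge(1+2c)\theta^{2(1-\kappa)}$. The inequality fails if $\beta$ is replaced by any number larger than $1+2c$. In particular, $\beta\to1+2c$ as $d\to\infty$ with $p$ and $c$ fixed.
\end{theo}

\begin{proof}
Since $H_\Phi(f^p)=\|f\|^2-\Tr[(\E f^p)^{2/p}]$, Eq.~\eqref{eq:main} is equivalent to
\begin{equation}\label{eq:main2}
d^{2/p-1}\Tr\big[(\E f^p)^{2/p}\big]+c\,\En(f)\ge\beta\|f\|^2.
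\end{equation}
By Theorem~\ref{theo:hyper}, the left-hand side is at least $\sum_S(\theta^{|S|-2\kappa}+c|S|)\|\widehat f(S)\|_2^2$. Parseval's identity now gives Eq.~\eqref{eq:main2}.

The choice of $\theta$ ensures that $1-\theta\le c\le1/\theta-1$. For each $k$, Bernoulli's inequality gives $\theta^{k-2\kappa}+ck>\theta^k+(1-\theta)k\ge1$. The minimum defining $\beta$ is attained, so $\beta>1$. The same bounds on $c$ show that the convex sequence $\theta^{k-2}+ck$ is smallest at $k=2$. Hence
\[
\theta^{k-2\kappa}+ck\ge\theta^{2(1-\kappa)}(\theta^{k-2}+ck)\ge\theta^{2(1-\kappa)}(1+2c).
\]
For the function in Lemma~\ref{lemm:ex}(a), the left-hand side of Eq.~\eqref{eq:main2} is at most $(1+2c)\|f\|^2$.
\end{proof}

A larger energy constant removes the defect altogether. For $d=1$ the constant $2-p$ suffices, by Eq.~\eqref{eq:CH1}. For matrices the threshold is different.

\begin{prop}[Tight Matrix $\Phi$-Sobolev Inequality]\label{prop:tight}
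Let $p\in(1,2)$ and $\Phi(u)=u^{2/p}$. Every $f:\{\pm1\}^n\to\M_d^+$ satisfies $H_\Phi(f^p)\le\frac1p\En(f)$. The constant $\frac1p$ is optimal for each $d\ge2$.
\end{prop}

\begin{proof}
We may assume that $f$ is positive definite. The Hessian $\mathcal Q(A,H)=\partial_t^2\Tr\Phi(A+tH)|_{t=0}$ is jointly convex in $(A,H)$ (see \cite{CT14}, or \cite[Theorem 2.4 and Example 2.8]{Li20}). Thus $u(t)=\mathcal Q(tP+\bar tQ,P-Q)$ is convex, and $u(t)+u(\bar t)$ is non-increasing on $[0,\frac12]$. Chebyshev's integral inequality gives
\[
\tfrac12\Tr\Phi(P)+\tfrac12\Tr\Phi(Q)-\Tr\Phi\big(\tfrac{P+Q}2\big)=\frac12\int_0^1\min\{t,\bar t\}\,u(t)\dd t\le\frac18\int_0^1u(t)\dd t.
\]
The last integral is jointly convex in $(P,Q)$ and equals $\Tr[(P-Q)(\Phi'(P)-\Phi'(Q))]$. Lemma~\ref{lemm:tensor} yields $H_\Phi(f^p)\le\frac1p\En(f^p,f^{2-p})$. This is at most $\frac1p\En(f)$, by Eq.~\eqref{eq:NS} and the bound $(x^p-y^p)(x^{2-p}-y^{2-p})\le(x-y)^2$. Optimality follows from Lemma~\ref{lemm:ex}(c), after padding with zeros.
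\end{proof}

\subsection{Matrix Log-Sobolev Inequalities}
Recall that $D_d(C)$ is the least $D$ such that $\Ent(f^2)\le2C\En(f)+D\|f\|^2$ for all $n$ and all $f:\{\pm1\}^n\to\M_d^+$. For $a>0$ put
\[
R(a)=\log\frac{(1+a)^2}{1+a^2}+a\log\Big(1+\frac1a\Big)+\frac{\log(1+a)}a-1.
\]
This function is bounded, and it tends to $0$ both as $a\to0$ and as $a\to\infty$.

\begin{theo}[Asymptotically Optimal Log-Sobolev Defect]\label{theo:LSI}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] For every $C\ge1$,
\[
\log\big(1+(d-1)e^{-4C}\big)\le D_d(C)\le\log\big(1+de^{-4C}\big)+R\big(\sqrt d\,e^{-2C}\big).
\]
\item[(b)] We have $D_d(1)<\log d$, $D_2(1)<0.1$, and $0<D_d(1)-(\log d-4)\le8\sqrt{(\log d)/d}$.
\item[(c)] As $d\to\infty$, $\ \sup_{C\ge1}|D_d(C)-\log(1+de^{-4C})|\to0$.
\end{enumerate}
\end{theo}

\begin{proof}
Lemma~\ref{lemm:ex}(b) gives $D_d(C)\ge h(t)+t\log(d-1)-4Ct$ for all $t\in(0,1]$. Maximising over $t$ gives the lower bound in (a), which is strictly larger than $\log d-4C$.

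For the upper bounds we use Eq.~\eqref{eq:key2} with $\alpha=\frac12$, $\epsilon=\frac1{4C}$ and $\Sigma=f^2/\|f\|^2$. If $\phi$ is $\frac12$-admissible and $x\log x-4C\phi(x)$ is convex, it gives
\begin{equation}\label{eq:D}
D_d(C)\le\log d-4C\kappa_d(\phi).
\end{equation}
For a profile,
\[
\kappa_d(\phi)=\int s\Lambda(s)\,\nu(\mathrm ds),\qquad\Lambda(s)=d\log\Big(1+\frac1{sd}\Big)-\log\Big(1+\frac1s\Big)>0.
\]

(a) Put $a=\sqrt d\,e^{-2C}$, and let $\nu$ have density $1/(4Cs)$ on $[a/d,1/a]$. This is a probability measure, and $4C\phi''(x)\le\int_0^\infty(x+s)^{-2}\dd s=1/x$. Let
\[
g(y)=\int_0^y\log(1+1/u)\dd u=\log(1+y)+y\log(1+1/y).
\]
Then $\int_0^\infty\Lambda=\lim_{y\to\infty}(g(yd)-g(y))=\log d$. So Eq.~\eqref{eq:D} bounds $D_d(C)$ by the integral of $\Lambda$ outside $[a/d,1/a]$, which is at most
\[
\int_0^{a/d}d\log\Big(1+\frac1{sd}\Big)\dd s+\int_{1/a}^\infty\Big[\frac1s-\log\Big(1+\frac1s\Big)\Big]\dd s=g(a)+g(1/a)+\log a-1.
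\]
The right-hand side equals $\log(1+a^2)+R(a)$.

(b) Let $\nu$ be the point mass at $s$. Then $x\phi''(x)=xs/(x+s)^2\le\frac14$, so $D_d(1)\le\log d-4s\Lambda(s)<\log d$. For $d=2$ and $s=\frac13$ this bound is $\log2-\frac83\log\frac54<0.1$. In general, take $s=(d\log d)^{-1/2}$. Then $1+1/s\le d^{3/2}$, and
\[
s\Lambda(s)\ge1-\frac1{2sd}-s\log\Big(1+\frac1s\Big)\ge1-2\sqrt{\frac{\log d}d}.
\]

(c) The lower bound in (a) is within $\log\frac d{d-1}$ of $\log(1+de^{-4C})$. For the upper bound it suffices to consider sequences of pairs $(d,C)$ with $d\to\infty$ and $de^{-4C}\to z\in[0,\infty]$. Part (a) covers $z=0$ and $z=\infty$.

Suppose that $0<z<\infty$, so that $C\to\infty$. Fix $\zeta>0$, and put $\lambda=1/(1+z)$ and $L=4C-\zeta$. Let $\psi$ be the function in Lemma~\ref{lemm:clip}. Then $\phi=\psi/(4C)$ is eventually $\frac12$-admissible. The function $x\log x-\psi(x)$ is convex and non-negative. In particular $d\,\psi(1/d)\le-\log d$, and Eq.~\eqref{eq:D} gives
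\[
D_d(C)\le-\psi(1)-(d-1)\psi(0)=-\log\lambda-1+\lambda+(d-1)\lambda e^{-L}.
\]
The right-hand side tends to $\log(1+z)+\lambda z(e^\zeta-1)$. Letting $\zeta\to0$ finishes the proof.
\end{proof}

\begin{remark}
The range $C\ge1$ is the full range of interest. For $C<1$ some scalar function violates $\Ent(f^2)\le2C\En(f)$, and its tensor powers rule out every finite defect.
\end{remark}

\subsection{Gaussian Distributions}
For a standard Gaussian vector $X\in\mathbb R^n$, let $\En(f)=\sum_i\E\|\partial_if(X)\|_2^2$.

\begin{coro}[Gaussian $\Phi$-Sobolev and Log-Sobolev Inequalities]\label{coro:Gauss}
Theorem~\ref{theo:main}, Proposition~\ref{prop:tight} and Theorem~\ref{theo:LSI}, including their optimality statements, hold for functions $f:\mathbb R^n\to\M_d^+$ in the Gaussian Sobolev space $W^{1,2}$.
\end{coro}

\begin{proof}
We follow Gross' central limit argument. Let $f$ be smooth and compactly supported, and apply the hypercube inequalities to
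\[
f_N(x)=f\Big(N^{-1/2}\sum_{j\le N}x_{1j},\ \dots,\ N^{-1/2}\sum_{j\le N}x_{nj}\Big).
\]
Taylor's formula and the central limit theorem give $\En(f_N)\to\En(f)$. The other terms are continuous functions of expectations of bounded continuous functions, so they converge as well.

A general $f$ is a limit of such functions in $W^{1,2}$ and almost everywhere, since cut-off and mollification preserve positivity. Along this approximation $\En(f)$, $\E f^2$ and $\E f^p$ converge, and Fatou's lemma applies to $\Tr f^2\log f^2\ge-d/e$. The optimality statements rest only on Lemma~\ref{lemm:ex}, which includes the Gaussian case.
\end{proof}

\section{An Entropic Bound for Classical-Quantum Ensembles}\label{sec:Holevo}

Let $\{\rho_x\}$ be states on $\mathbb C^d$ indexed by a uniformly random $x\in\{\pm1\}^n$. The Holevo quantity and the total influence of this ensemble are
\[
\chi=\Ent(\rho_X),\qquad\En(\sqrt\rho)=\frac12\sum_{i=1}^n\E\big[1-\Tr\sqrt{\rho_X}\sqrt{\rho_{X^{(i)}}}\,\big].
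\]
Eq.~\eqref{eq:CH2} gives no information here, because $\chi\le\log d$ always holds. Let $\chi_d(t)$ be the supremum of $\chi$ over all $n$ and all such ensembles with $\En(\sqrt\rho)\le2t$.

\begin{prop}[Holevo Quantity under an Influence Constraint]\label{prop:Holevo}
For $d\ge2$ and $t\in(0,1]$,
\[
h(t)+t\log(d-1)\le\chi_d(t)\le t\log d+4\log2-1.
\]
Moreover, $\chi_d(t)=h(t)+t\log d+o(1)$ as $d\to\infty$, uniformly in $t\in(0,1]$.
\end{prop}

\begin{proof}
On the hypercube, the function in Lemma~\ref{lemm:ex}(b) has constant $\Tr f^2$. The ensemble $\rho=f^2/\|f\|^2$ gives the lower bound.

For any ensemble, $m\equiv1$ in Theorem~\ref{theo:key}. The proof of the upper bound in Theorem~\ref{theo:LSI}(a) therefore applies to it for every $C>0$. The choice $4C=\log d$ gives $\chi\le t\log d+\log2+R(1)=t\log d+4\log2-1$.

If $d\bar t/t\ge e^4$, apply Theorem~\ref{theo:LSI}(c) with $4C=\log(d\bar t/t)$. This gives
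\[
\chi\le4Ct+\log(1+t/\bar t)+o(1)=h(t)+t\log d+o(1).
\]
Otherwise $\bar t<e^4/d$, and $\chi\le\log d\le t\log d+e^4(\log d)/d$.
\end{proof}

\section{Conclusions}\label{sec:concl}

A dimension-free remainder in Gross' inequality lowers the defects in Eqs.~\eqref{eq:CH1} and \eqref{eq:CH2} for every $d\ge2$. Rank-one quadratic functions show that the new defects are optimal as $d\to\infty$.

We have not determined the exact defects for a fixed $d$. For example, our bounds give only $0.018<D_2(1)<0.1$. For $\Phi(u)=u^{2/p}$, Theorem~\ref{theo:main} is asymptotically sharp for energy constants $c\,d^{1-2/p}$ with fixed $c\ge2-p$, and Proposition~\ref{prop:tight} covers energy constants from $1/p$ upwards. The optimal defect for a fixed energy constant below $1/p$ remains open.

\appendix
\section{Miscellaneous Lemmas}\label{app}

\begin{lemm}\label{lemm:scalar}
Let $E(\ell)=e^\ell-1-\ell$. For $w\in[0,1]$ and $\ell\in\mathbb R$,
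\[
\log(we^\ell+\bw)-w\ell\le\tfrac12\sqrt{w\bw\,E(\ell)E(-\ell)}.
\]
\end{lemm}

\begin{proof}
Both sides are invariant under $(w,\ell)\mapsto(\bw,-\ell)$, so let $\ell\ge0$. By the AM--GM inequality, the derivative of the left-hand side satisfies
\[
\frac{w\bw(e^\ell-1)}{we^\ell+\bw}\le\sqrt{w\bw}\,\sinh\frac\ell2.
\]
The left-hand side is therefore at most $2\sqrt{w\bw}(\cosh\frac\ell2-1)$. It remains to show that $16(\cosh\frac\ell2-1)^2\le E(\ell)E(-\ell)$. Both sides vanish at $0$. Their derivatives are $16\tanh\frac\ell4\,\sinh^2\frac\ell2$ and $4\ell\sinh^2\frac\ell2$, and $\tanh\frac\ell4\le\frac\ell4$.
\end{proof}

\begin{lemm}\label{lemm:power}
Let $\alpha\in(0,1)$, $0<\epsilon\le\alpha\ba$ and $s>0$, and let $G$ be the Bregman divergence of $\phi=\phi_{\epsilon,s}$. For all $x,y\ge0$,
\[
\alpha G(x,y)+\ba G(y,x)\le\alpha x+\ba y-x^\alpha y^{\ba}.
\]
\end{lemm}

\begin{proof}
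By scaling we may take $s=1$. By the symmetry $(\alpha,x,y)\mapsto(\ba,y,x)$ we may take $x\ge y$. Both sides vanish at $x=y$, so we compare their derivatives in $x$. Put $v=(1+y)/(1+x)\in[y/x,1]$ and $\mu=\epsilon\ba/\alpha\le1$. The derivative of the left-hand side is
\[
\alpha(\phi'(x)-\phi'(y))+\ba(x-y)\phi''(x)=\alpha(1+y)^{-\epsilon}\big[1-v^\epsilon(1-\mu+\mu v)\big].
\]
We have $1-\mu+\mu v\ge v^\mu$ and $\epsilon+\mu=\epsilon/\alpha\le\ba$. Hence this is at most $\alpha(1-(y/x)^{\ba})$, which is the derivative of the right-hand side.
\end{proof}

\begin{lemm}[Tensorisation]\label{lemm:tensor}
Suppose that $F$ and $\mathcal K$ satisfy Eq.~\eqref{eq:twopoint} on a convex set of matrices, and that $\mathcal K$ is jointly convex. Then every function $\Sigma$ on $\{\pm1\}^n$ with values in that set satisfies
\[
\E F(\Sigma)-F(\E\Sigma)\le\sum_{i=1}^n\E\,\mathcal K\big(\Sigma(X),\Sigma(X^{(i)})\big).
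\]
\end{lemm}

\begin{proof}
Let $\Sigma_i=\E[\Sigma\,|\,X_1,\dots,X_i]$. Then $\Sigma_{i-1}(X)$ is the midpoint of $\Sigma_i(X)$ and $\Sigma_i(X^{(i)})$. Eq.~\eqref{eq:twopoint} and Jensen's inequality give
\[
\E F(\Sigma_i)-\E F(\Sigma_{i-1})\le\E\,\mathcal K\big(\Sigma_i(X),\Sigma_i(X^{(i)})\big)\le\E\,\mathcal K\big(\Sigma(X),\Sigma(X^{(i)})\big).
\]
Now sum over $i$.
\end{proof}

\begin{lemm}[Rank-One Examples]\label{lemm:ex}
Let $X$ be uniform on $\{\pm1\}^n$ or standard Gaussian in $\mathbb R^n$, and let $f=vv^{\mathsf T}$. Let $p\in(1,2)$ and $\Phi(u)=u^{2/p}$.
\begin{enumerate}
\item[(a)] If $n=d$ and $v=X$, then $\En(f)\le2\|f\|^2$ and $d^{2/p-1}\Tr[(\E f^p)^{2/p}]\le\|f\|^2$.
\item[(b)] Let $n=d-1$ and $t\in(0,1]$. For a suitable $a\ge0$, the choice $v=(a,X)$ gives $\En(f)\le2t\|f\|^2$ and $\Ent(f^2)\ge(h(t)+t\log(d-1))\|f\|^2$.
\item[(c)] If $n=1$ and $v=(1,\eta X)$, then $H_\Phi(f^p)/\En(f)\to1/p$ as $\eta\to0$.
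\end{enumerate}
\end{lemm}

\begin{proof}
In both settings, a polynomial of degree at most $k$ has energy at most $k$ times its squared norm.

(a) The function $f$ has degree at most two. By symmetry $\E f^p=d^{-1}\E|X|^{2p}\,I$, and $(\E|X|^{2p})^{2/p}\le\E|X|^4=\|f\|^2$.

(b) The ratio $\E[|v|^2|X|^2]/\E|v|^4$ is continuous in $a$, equals $1$ at $a=0$, and tends to $0$ as $a\to\infty$. Choose $a$ so that it equals $t$. The state $\E f^2/\|f\|^2$ is then diagonal with entries $\bar t,t/n,\dots,t/n$. Since $f$ has rank at most one,
\[
\Ent(f^2)=\Ent(|v|^4)+(h(t)+t\log n)\|f\|^2.
\]
The off-diagonal blocks of $f$ are linear and the lower block is quadratic. Hence $\En(f)\le2a^2\E|X|^2+2\E|X|^4=2t\|f\|^2$.

(c) Here $\|f\|^2=1+2\eta^2+O(\eta^4)$ and $\En(f)=2\eta^2+O(\eta^4)$. The matrix $\E f^p$ is diagonal with entries $1+(p-1)\eta^2+O(\eta^4)$ and $O(\eta^2)$. As $p<2$, it follows that $H_\Phi(f^p)=\frac2p\eta^2+o(\eta^2)$.
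\end{proof}

The last lemma is needed only for Theorem~\ref{theo:LSI}(c), in the range $4C=\log d+O(1)$. It concerns a truncation of $x\log x$ that is not a multiple of a profile.

\begin{lemm}[Two-State Inequality for the Truncated Entropy]\label{lemm:clip}
Fix $\lambda\in(0,1)$ and $\zeta>0$. For $L>0$ put $s=\lambda e^{-L}$ and
\[
\psi(x)=\max_{s\le u\le\lambda}\,(x\log u+x-u).
\]
Then $\psi/(L+\zeta)$ is $\frac12$-admissible for all sufficiently large $L$.
\end{lemm}

\begin{proof}
Put $A=\sqrt\rho$, $B=\sqrt\tau$, $W=A-B$ and $\delta=\|W\|_2$. We must show that $J_\psi\le\frac14(L+\zeta)\sqrt{w\bw}\,\delta^2$. The derivative $\psi'$ is Lipschitz, with $\psi''=1/x$ on $(s,\lambda)$ and $\psi''=0$ outside $[s,\lambda]$. So $x\log x-\psi$ is convex, and
\[
J_\psi\le J_{x\log x}\le h(w)\le2\sqrt{w\bw}.
\]
Here we used that a Holevo quantity is at most the entropy of the label, and that $\log(1/w)\le\bw/\sqrt w$. We may therefore assume that $\delta^2\le8/L$.

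Let $K\ge1$ and $\eta>0$ be constants, to be chosen at the end. Below, $o(\cdot)$ refers to $L\to\infty$ with $\lambda,K,\eta$ fixed, and is uniform in $d,\rho,\tau,w$.

Let $\mathsf L_P$ and $\mathsf R_Q$ denote left and right multiplication on Hilbert--Schmidt space. For a kernel $k$ on $[0,1]^2$ put
\[
[k]=\langle W,k(\mathsf L_A,\mathsf R_B)W\rangle=\sum_{i,j}c_{ij}(a_i-b_j)^2k(a_i,b_j),
\]
where $a_i$ and $b_j$ are the eigenvalues of $A$ and $B$. In particular $[1]=\delta^2$. If $k$ is continuous, then $k(\mathsf L_P,\mathsf R_Q)$ is a uniformly continuous function of the positive contractions $P,Q$ in operator norm, with a modulus independent of $d$. This is clear for polynomials $k$, and it follows in general by uniform approximation. We call this the \emph{continuity property}.

\emph{Step 1: decomposition.} Put $r=K\sqrt s$, $y=x/(1+Kx)$ and $\ell=2\log(1+K)$. Define $C^1$ functions $\psi_1,\psi_2,\psi_3$ with $\psi_j(0)=\psi_j'(0)=0$ as follows. Let
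\[
\psi_1''(x)=\frac{r}{x(r+\sqrt x)}\,\mathbf 1_{x>s},\qquad\psi_2'(x)=2\log\big(1+\sqrt y/r\big).
\]
Let $\psi_3''$ be continuous and independent of $L$, with $0\le\psi_3''\le K/(1+Kx)$, with equality in the upper bound on $[0,\lambda]$, and with $\psi_3'(1)\le\log(1+K\lambda)+1/K$.

The function $\gamma=\psi_2'+\psi_3'$ is increasing and satisfies $x\gamma'(x)\le1$. On $(0,\lambda]$,
\[
x\gamma'(x)=1-\frac r{(r+\sqrt y)(1+Kx)}\ge1-\frac r{r+\sqrt x}.
\]
Hence $\psi_1+\psi_2+\psi_3-\psi$ is convex, and $J_\psi\le J_{\psi_1}+J_{\psi_2}+J_{\psi_3}$. Moreover, since $y\le1/K$,
\begin{equation}\label{eq:TV}
\ell+\gamma(1)\le\ell+2\log\big(1+(K^3s)^{-1/2}\big)+\log(1+K\lambda)+\frac1K\le L+\frac4{K\lambda}+o(1).
\end{equation}

\emph{Step 2: the terms $\psi_2$ and $\psi_3$.} The function $\psi_2'$ is bounded and is a composition of operator monotone functions. So $\psi_2$ is a positive multiple of a profile, and it satisfies Eq.~\eqref{eq:sym}.

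Let $\Delta=\rho-\tau=AW+WB$, so that $\|\Delta\|_2\le2\delta$, and let $\rho_u=\tau+u\Delta$. Let $k_3$ be the divided difference of $\psi_3'$, which is continuous and independent of $L$. The Dalecki\u{\i}--Kre\u{\i}n formula \cite[Chapter V]{Bha97} and the continuity property give, for $u\in(0,1)$,
\[
0\le\partial_u^2\Tr\psi_3(\rho_u)=\langle\Delta,k_3(\mathsf L_{\rho_u},\mathsf R_{\rho_u})\Delta\rangle=\langle\Delta,k_3(\mathsf L_\rho,\mathsf R_\tau)\Delta\rangle+o(\delta^2).
\]
The last inner product equals $\Tr[\Delta(\psi_3'(\rho)-\psi_3'(\tau))]$. The gap $J_{\psi_3}$ is at most $\frac12w\bw$ times the supremum of this second derivative, and $\frac12w\bw\le\frac14\sqrt{w\bw}$. Therefore
\begin{equation}\label{eq:23}
J_{\psi_2}+J_{\psi_3}\le\tfrac14\sqrt{w\bw}\,\Big(\Tr\big[\Delta(\gamma(\rho)-\gamma(\tau))\big]+o(\delta^2)\Big).
\end{equation}

\emph{Step 3: the term $\psi_1$.} For $x>s$ and $v=r/(r+\sqrt x)$ we have $\psi_1'(x)=\ell+2\log(1-v)$, and so
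\[
\psi_1'(x)+2x\psi_1''(x)=\ell+2\log(1-v)+2v\le\ell.
\]
Thus $a\mapsto\ell a^2-\psi_1(a^2)$ is convex on $\mathbb R$. Applying its trace function to $\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$ shows that $Z\mapsto\ell\|Z\|_2^2-\Tr\psi_1(ZZ^*)$ is convex.

For a unitary $U$, the matrix $Z=wA+\bw BU$ satisfies $ZZ^*\preceq w\rho+\bw\tau$. Since $\psi_1$ is non-decreasing, we conclude that
\[
J_{\psi_1}\le\ell\,w\bw\,\|A-BU\|_2^2.
\]
As in the definition of the Bures distance, we now choose $U$ to make the norm small. In an eigenbasis of $B$, let
\[
V_{ij}=v_{ij}W_{ij},\qquad v_{ij}=\frac{b_i-b_j}{b_i^2+b_j^2+\eta}.
\]
Then $V^*=-V$ and $\|V\|_2\le\delta/\eta$. For $U=e^V$ this gives $\|A-BU\|_2\le\|W-BV\|_2+\delta^2/(2\eta^2)$. Symmetrising in $i$ and $j$,
\[
2\|W-BV\|_2^2=\sum_{i,j}|W_{ij}|^2\big[(1-b_iv_{ij})^2+(1+b_jv_{ij})^2\big]\le\langle W,k_1(\mathsf L_B,\mathsf R_B)W\rangle,
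\]
where
\[
k_1(a,b)=1+\frac{2ab+\eta}{a^2+b^2+\eta}\le2.
\]
By the continuity property,
\begin{equation}\label{eq:1}
J_{\psi_1}\le\tfrac14\sqrt{w\bw}\,\big(\ell\,[k_1]+o(\delta^2)\big).
\end{equation}

\emph{Step 4: a pointwise bound.} Eqs.~\eqref{eq:23} and \eqref{eq:1} give $J_\psi\le\frac14\sqrt{w\bw}\,([k]+o(\delta^2))$ for the symmetric kernel
\[
k(a,b)=\ell k_1(a,b)+\frac{a+b}{a-b}\big(\gamma(a^2)-\gamma(b^2)\big).
\]
Its values on the diagonal do not affect $[k]$. Let $1\ge a>b\ge0$.

Suppose first that $a\le e^{L/8}b$. Then $\gamma(a^2)-\gamma(b^2)\le2\log(a/b)$. Since $\frac{u+1}{u-1}\log u\le\log u+2$ for $u>1$, we get $k\le2\ell+L/4+4$, which is at most $L$ for large $L$.

Suppose now that $a>e^{L/8}b$. Since $\gamma(1)=O(L)$, we have $k\le\ell k_1+\gamma(a^2)+o(1)$. Put $x_0=\lambda e^{-2\ell}$. If $a^2\ge x_0$, then $k_1\le1+\eta/x_0+o(1)$. If $a^2<x_0$, then $k_1\le2$ and, for $L\ge2\ell$,
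\[
\gamma(1)-\gamma(a^2)\ge\int_{x_0}^\lambda\Big(\frac1x-\psi_1''(x)\Big)\dd x\ge2\ell-\ell=\ell.
\]
In both cases Eq.~\eqref{eq:TV} yields
\[
k\le\ell+\gamma(1)+\frac{\ell\eta}{x_0}+o(1)\le L+\frac4{K\lambda}+\frac{\ell\eta}{x_0}+o(1).
\]
Choose $K$, and then $\eta$, so that $4/(K\lambda)+\ell\eta/x_0<\zeta$. The claim follows for all large $L$.
\end{proof}

\end{document}
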